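\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\Ol{\Omega_\ell}
\def\cO{\mathcal{O}}
\def\cL{\mathcal{L}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Exact Convection-Cooling in Finite Time, Uniformly in the Diffusivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convection-cooling by an incompressible no-slip flow in a smooth, bounded, insulated domain of dimension $d\ge2$. We prove that every bounded initial temperature can be brought \emph{exactly} to its average, in any time $t_f$, by a velocity whose $L^2$ norm never exceeds $C(\kappa+1/t_f)$. The constant depends on the domain and the initial temperature, but not on $t_f$ or the diffusivity $\kappa$. Consequently, if the $L^2$ norm is limited to $U$ and $U/\kappa$ is large, the least time needed to homogenize a given nonconstant temperature is of order $1/U$, uniformly in $\kappa$. The control has two stages. A feedback rule that exchanges small fluid cells first produces a prescribed pattern at the diffusive length scale. An array of collapsing vortices, with small corrections computed from the temperature, then removes this pattern in finite time. In two dimensions, exact cooling is impossible if the enstrophy is integrable in time.
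\end{abstract}

\section{Introduction}

Stirring makes a fluid approach thermal equilibrium sooner than conduction alone would. This work asks whether stirring can make it \emph{reach} equilibrium, and how long this takes when the kinetic energy of the flow is limited. Let $\Omega\subset\mathbb{R}^d$, $d\ge2$, be open, bounded and connected, with $C^\infty$ boundary $\Gamma$. The temperature $T$ and the velocity $\bv$, which is the control, satisfy
\begin{align}
&\frac{\partial T}{\partial t}=\kappa\Delta T-\bv\cdot\nabla T,\qquad \nabla\cdot\bv=0\quad\text{in }\Omega,\label{state}\\
&\frac{\partial T}{\partial n}\Big|_\Gamma=0,\qquad T(x,0)=T_0(x),\label{data}
\end{align}
where $\kappa>0$. The spatial average $\langle T\rangle$ is conserved, and we write $DT=T-\langle T\rangle$. Hu, Liu and Wang \cite{HLW} studied optimal controls and feedback laws for the cost
\begin{equation}
J(\bv)=\frac\alpha2\|DT(t_f)\|_{L^2}^2+\frac\beta2\int_0^{t_f}\|DT\|_{L^2}^2\,dt+\frac\gamma2\|\bv\|_{U_{\rm ad}}^2. \tag{P}\label{P}
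\end{equation}
They asked which flows cool efficiently, whether such flows can be built from the temperature alone, and how the performance of their feedback depends on $\kappa$ and $\gamma$. We consider the most demanding case $\alpha=\infty$, that is, the constraint $DT(t_f)=0$, which we call \emph{exact cooling}. With
\[
H=\{\bv\in L^2(\Omega)\colon\nabla\cdot\bv=0,\ \bv\cdot n|_\Gamma=0\},\qquad
V=\{\bv\in H_0^1(\Omega)\colon\nabla\cdot\bv=0\},
\]
two admissible sets are in use: the energy class $L^2(0,t_f;H)$ of Barbu and Marinoschi \cite{BM}, and the enstrophy class $L^2(0,t_f;V)$ of \cite{HLW}. Our positive results concern the first. All flows that we construct vanish near $\Gamma$.

For $\kappa=0$, Lunasin {\it et al.}\ \cite{LLNMD} showed that a flow of bounded energy can mix a checkerboard perfectly, in the weak sense, in finite time. For $\kappa>0$, the variance can be made arbitrarily small by strong steady flows (Constantin {\it et al.}\ \cite{CKRZ}) or by controlled fluid flows (Koike {\it et al.}\ \cite{KNRT}). Hess-Childs and Rowan \cite{HR} constructed one bounded flow for which the final variance tends to zero with $\kappa$. Bounded flows, however, never achieve exact cooling. Following Poon \cite{Po}, Miles and Doering \cite{MD} proved a double exponential lower bound on the variance, and Rowan \cite{Ro} showed that this rate is attained on the torus (see also \cite{KX}). These bounds do not cover flows that merely have bounded energy. Exact bilinear controllability of parabolic equations to certain nonzero trajectories is known when the control is a potential (cf.~\cite{ACU,DPU}).

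We prove that exact cooling is possible for every $T_0\in L^\infty(\Omega)$, and we find the order of its cost. For a fixed nonconstant $T_0$, under the constraint $\|\bv(t)\|_{L^2}\le U$ with $U/\kappa$ large, the minimal time lies between two constant multiples of $1/U$. Thus an arbitrarily weak diffusion can remove all of the variance within the transport time. It follows that the optimal value of \eqref{P} in the energy class, with $\beta=1$ and $\sqrt\gamma\le\min\{t_f,1/\kappa\}$, is of order $\sqrt\gamma$, uniformly in $\alpha$ and $\kappa$.

There are two difficulties. Diffusion acts only over the distance $\sqrt{\kappa t_f}$, so the flow must balance the heat on all larger scales almost perfectly. We do this by moving cells whose cores recover their shape after each move, and by feeding back the measured heat flux. In addition, backward uniqueness forces the flow to be singular. We find an explicit singular solution by applying the Appell transformation to a mode trapped in a vortex, and we steer the temperature to equilibrium along an array of such solutions.

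Several tools are borrowed. Realizing permutations of cubes by incompressible flows goes back to Shnirelman \cite{Sh} (cf.~\cite{BG}), and the routing bounds are from \cite{ACG}. The singular solution is modeled on pseudo-conformal blow-up for the Schr\"odinger equation in a domain \cite{BGT}. The linear control estimate follows Lebeau and Robbiano \cite{LR} and Miller \cite{Mi}. Heat sources are converted into velocities by Gromov's algebraic solvability, as used by Coron and Lissy \cite{CL}. Quadratic iterations on shrinking time intervals appear in \cite{ACU,Ro}.

Section \ref{main} states the results and proves the lower bounds. Sections \ref{cells} and \ref{vortex} construct the two stages of the control. Two auxiliary lemmas and the obstruction in the enstrophy class are proved in the Appendix. The letter $C$ stands for a constant that may change from line to line and depends only on $\Omega$ unless stated otherwise.

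\section{Exact Controllability and Minimal Cooling Time}\label{main}

For $T_0\in L^\infty(\Omega)$ and $\bv\in L^2(0,t_f;H)$, problem \eqref{state}--\eqref{data} has a unique bounded weak solution in $C([0,t_f];L^2)\cap L^2(0,t_f;H^1)$. It obeys the maximum principle and the energy inequality \cite[Theorem 1]{BM}. For nonconstant $T_0$ define the normalized mix-norm
\[
m(T_0)=\|DT_0\|_{(H^1(\Omega))'}\big/\|DT_0\|_{L^\infty}>0 .
\]

\begin{thm}\label{thm}
For every $m>0$ there is $C_*=C_*(\Omega,m)$ with the following property. Let $\kappa>0$ and $t_f>0$, and let $T_0\in L^\infty(\Omega)$ be nonconstant with $m(T_0)\ge m$. Then there is $\bv\in L^\infty(0,t_f;H)$, vanishing near $\Gamma$, such that
\[
T(\cdot,t_f)=\langle T_0\rangle
\qquad\text{and}\qquad
\sup_{0<t<t_f}\big(\|\bv(t)\|_{L^2}+\|\bv(t)\|_{L^d}\big)\le C_*\Big(\kappa+\frac1{t_f}\Big).
\]
The field $\bv$ is locally bounded away from finitely many points of space-time.
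\end{thm}

The proof is completed in section \ref{end}. The order $1/t_f$ cannot be improved when $\kappa t_f$ is small. Indeed, the weak form of \eqref{state}, the maximum principle and the bound $2\kappa\int_0^t\|\nabla T\|_{L^2}^2\le\|DT_0\|_{L^2}^2$ give, for every control,
\begin{equation}\label{lower}
\frac{\|DT(t)\|_{(H^1)'}}{\|DT_0\|_{L^\infty}}\ge m(T_0)-\int_0^t\|\bv\|_{L^2}\,dt'-\Big(\frac{|\Omega|\kappa t}2\Big)^{1/2}.
\end{equation}

\begin{corollary}
Let $T_0\in L^\infty(\Omega)$ be nonconstant, and put $m=m(T_0)$.
\begin{enumerate}
\item[(i)] Let $t_{\min}$ be the infimum of the times at which exact cooling is possible with $\sup_t\|\bv\|_{L^2}\le U$. If $U>\kappa\max\{2C_*,|\Omega|/m\}$, then
\[
\frac{m}{2U}\le t_{\min}\le\frac{2C_*}{U}.
\]
\item[(ii)] Let $U_{\rm ad}=L^2(0,t_f;H)$, $\beta=1$, $0\le\alpha\le\infty$ and $0<\sqrt\gamma\le\min\{t_f,1/\kappa\}$. Then $c_1\sqrt\gamma\le\inf J\le c_2\sqrt\gamma$, where $c_1,c_2>0$ depend only on $\Omega$ and $T_0$.
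\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the upper bound is Theorem \ref{thm} with horizon $2C_*/U$. For $t\le m/(2U)$ the right side of \eqref{lower} is positive, which gives the lower bound.

In (ii), use Theorem \ref{thm} with horizon $\sqrt\gamma$ and set $\bv=0$ afterwards. This gives the upper bound. Next let $t_1=\min\{1,m^2/(8|\Omega|)\}\sqrt\gamma$. If $\int_0^{t_1}\|\bv\|_{L^2}\ge m/4$, then $J\ge\gamma m^2/(32t_1)$. Otherwise \eqref{lower} gives $J\ge t_1m^2\|DT_0\|_{L^\infty}^2/8$.
\end{proof}

The choice of the energy class is not a matter of convenience, as the next statement shows. It is a variant of the classical Dirichlet quotient argument (cf.~\cite{BT}).

\begin{prop}\label{plane}
If $d=2$, $\bv\in L^2(0,t_f;V)$ and $T_0\in L^\infty(\Omega)$ is nonconstant, then $DT(t_f)\ne0$.
\end{prop}

\subsection{Scaling and Preliminary Estimates}

Let $0<\ell\le\ell_0$, where $\ell_0\le1$ is small and depends only on $\Omega$. We measure length in units of $\ell$, time in units of $\ell^2/\kappa$ and velocity in units of $\kappa/\ell$. Then \eqref{state} holds with diffusivity one on $\Ol=\ell^{-1}\Omega$. Sections \ref{cells} and \ref{vortex} use these units, and \emph{no constant depends on $\ell$}.

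The Neumann heat semigroup $S(t)$ on $\Ol$ satisfies, for $0<t\le1$ and $p\in\{1,\infty\}$,
\begin{equation}\label{semi}
\|\nabla S(t)\varphi\|_{L^p}\le Ct^{-1/2}\|\varphi\|_{L^p},\quad
\|\Delta S(t)\varphi\|_{L^1}\le Ct^{-1}\|\varphi\|_{L^1},\quad
\|\nabla S(t)\varphi\|_{L^1}\le C\|\nabla\varphi\|_{L^1}.
\end{equation}
By scaling it suffices to know this on $\Omega$. There the first two bounds follow from the Gaussian estimates for derivatives of the Neumann kernel. For the third, $\psi=(|\nabla S(t)\varphi|^2+\epsilon)^{1/2}$ is a subsolution with $\partial_n\psi\le C\psi$. One tests it with a smooth positive weight $w$ satisfying $\partial_nw\ge Cw$ and lets $\epsilon\to0$. In the same way, the Poincar\'e and trace inequalities on $\Omega$ give, for $\langle\varphi\rangle=0$ and $\delta>0$,
\begin{equation}\label{layer}
\ell\|\varphi\|_{L^1}+\frac1\delta\int_{\{\operatorname{dist}(x,\partial\Ol)<\delta\}}|\varphi|\,dx\le C\|\nabla\varphi\|_{L^1}.
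\end{equation}

For $e$ of zero average we use the norms
\[
\|e\|_*=\sup\{(e,\varphi)\colon\|\nabla\varphi\|_{L^1(\Ol)}\le1\},\qquad \tn{e}=\|e\|_{L^\infty}+\|e\|_* .
\]
The first measures the heat flux needed to remove $e$. By duality, \eqref{semi} yields
\begin{equation}\label{dual}
\|S(t)e\|_*+t^{1/2}\|S(t)e\|_{L^\infty}\le C\|e\|_*,\qquad 0<t\le1.
\end{equation}

\section{Feedback Stirring Based on Cell Exchanges}\label{cells}

The first stage produces a small multiple of any prescribed pattern. Its speed is proportional to the diameter of $\Ol$.

\begin{prop}\label{print}
For $m,\varepsilon>0$ there are $c,C_1>0$ and $\sigma\in(0,1]$, depending only on $\Omega,m,\varepsilon$, with the following property. Suppose that $\langle T_0\rangle=0$, $\|T_0\|_{L^\infty}=1$, and $m(T_0)\ge m$ in the original variables. Let $g\in L^\infty(\Ol)$ satisfy $\langle g\rangle=0$ and $|g|\le1$. Then there is a divergence free $\bv\in C_c^\infty(\Ol\times(0,\sigma))$ such that
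\[
|\bv|\le C_1/\ell,\qquad \|T(\sigma)-cg\|_*\le c\varepsilon .
\]
\end{prop}

\subsection{Exchanging Cells}

Fix $\delta\le1$ and $K\in\mathbb{N}$. A \emph{box} is a closed cube $Q\subset\Ol$ of the grid with mesh $\delta$. Each box is divided into $K^d$ equal cubic \emph{cells} $q$. A \emph{step} exchanges some disjoint pairs of cells, where the cells of each pair share a face. The following lemma is proved in the Appendix.

\begin{lemma}\label{route}
Every permutation of the cells is a product of at most $CK/(\delta\ell)$ steps. If $\sum_Qd_Q=0$, then there are numbers $F^0_{QQ'}=-F^0_{Q'Q}$, indexed by boxes sharing a face, with
\[
\sum_{Q'}F^0_{QQ'}=d_Q,\qquad |F^0_{QQ'}|\le\frac{C}{\delta\ell}\max_Q|d_Q|.
\]
\end{lemma}

We now realize a step by a flow. Fix $\eta>0$. Choose a smooth function $0\le\xi\le1$ with compact support in the open unit cube, invariant under its symmetries, with $\int\xi\ge1-\eta$. Let $\xi_q$ be its copy in the cell $q$, and call its support the \emph{core} of $q$.

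After scaling, two adjacent cells form the set $(-1,1)\times(-\frac12,\frac12)^{d-1}$. Put $\psi=\cos(\pi x_1/2)\cos(\pi x_2)$. The orbits of $\nabla^\perp\psi$ are closed and centrally symmetric, with a period $\Pi(\psi)$ that is smooth for $0<\psi<1$. Half a period maps $(x_1,x_2)$ to $-(x_1,x_2)$. Multiply $\frac12\Pi(\psi)\nabla^\perp\psi$ by cutoffs in $\psi$ and in $x_3,\dots,x_d$ that equal one on both cores. The resulting field $\mathbf u$ is smooth, divergence free and compactly supported in the pair. Its time-one map exchanges the two cores isometrically.

Consider $N_1$ steps performed in a total time $\sigma$. In each step we use the copies of $\mathbf u$ on the chosen pairs, multiplied by a bump function in time. Here and below $C'$ may depend on all parameters except $\ell$, $\sigma$ and $N_1$. Then
\begin{equation}\label{speed}
|\bv|\le C'N_1/\sigma .
\end{equation}
Give each cell a \emph{label} that moves with the exchanges. The \emph{value} of a label is the average of $T_0$ over its initial cell.

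\begin{lemma}\label{label}
Let $|T_0|\le1$, and let $\sigma$ be small in terms of $\delta,K,\eta$. After each step, the average of $T$ over any cell is within $3\eta$ of the value of its current label, regardless of $N_1$.
\end{lemma}

\begin{proof}
Let $\xi_q(t)$ solve the transport equation with velocity $\bv$ and datum $\xi_q$. After each step it is again the copy of $\xi$ in the cell that carries the label. Hence distortion does not accumulate, and $\|\Delta\xi_q(t)\|_{L^1}\le C'$ at all times. Since $\frac d{dt}(T,\xi_q)=(T,\Delta\xi_q)$ and $|T|\le1$, the quantity $(T,\xi_q)$ changes by at most $C'\sigma\le\eta|q|$. Replacing $\xi_q$ by the indicator of the cell costs $\eta|q|$ at each of the two times compared.
\end{proof}

\subsection{Balancing the Heat Flux}

\begin{proof}[Proof of Proposition \ref{print}]
We may assume $m^2\le|\Omega|$. Put $\nu=m^2/(20|\Omega|)$ and $c=\nu^3/100$. We shall choose, in this order, $\delta$ small, $K$ large, $\eta$ small and $\sigma$ small.

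\emph{Step 1: distributing the labels.} In the original variables, let $T_1$ be the average of $T_0$ on each cell and zero outside the cells. The cells miss a set of measure at most $C\delta$. Thus $\|T_1-T_0\|_{(H^1)'}\le C\delta^{1/2}$ and $|\int T_1|\le C\delta$. For small $\delta$ we get $\|T_1\|_{L^1}\ge\|T_1\|_{L^2}^2\ge m^2/4$, and the positive and negative parts of $T_1$ both have integral at least $m^2/10$. So at least a fraction $\nu$ of the values lie in $[\nu,1]$, and likewise in $[-1,-\nu]$. Each of these two ranges contains an interval of length $\nu/10$ holding at least a fraction $\nu^2/10$ of the values. Call the corresponding labels hot and cold.

Sort all labels by value and deal them cyclically to the boxes. By Lemma \ref{route} this takes at most $C'/\ell$ steps, ending at a time $t_1$. The numbers of hot labels in any two boxes now differ by at most one, and so do the numbers of cold labels. The sums of the values in any two boxes differ by at most two. By Lemma \ref{label},
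\begin{equation}\label{dealt}
\Big|\int_QT(t_1)\,dx\Big|\le C(\delta+K^{-d}+\eta)|Q| .
\end{equation}
For large $K$ we can mark $k=\lceil\nu^2K^d/20\rceil\ge7d$ hot labels and $k$ cold labels in each box. From now on only marked labels change boxes, and a hot one is always traded for a cold one.

\emph{Step 2: measuring the flux.} Let $\varphi_Q$ be the indicator of $Q$ mollified at radius $r_0$ and cut off within distance $r_0$ of $\partial\Ol$. Choose $r_0$ so small that $\|\varphi_Q-1_Q\|_{L^1}\le\eta|q|$. We also require the cores, and the supports of the copies of $\mathbf u$, to lie farther than $2r_0$ from the boundaries of their cells and pairs, respectively.

All $\nabla\varphi_Q$ vanish on the support of an exchange inside a box. On the support of an exchange across the face between $Q$ and $Q'$ we have $\varphi_Q+\varphi_{Q'}=1$. Let $\bv_{QQ'}$ be the part of $\bv$ due to exchanges across this face, and put
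\[
F_{QQ'}(t)=\int_{t_1}^t(T,\bv_{QQ'}\cdot\nabla\varphi_Q)\,dt'=-F_{Q'Q}(t).
\]
Then
\begin{equation}\label{balance}
(T(t)-T(t_1),\varphi_Q)=\sum_{Q'}F_{QQ'}(t)+\int_{t_1}^t(T,\Delta\varphi_Q)\,dt'.
\end{equation}

Consider one exchange across this face, involving the cell $q\subset Q$. Let $\tilde\xi$ be a cutoff supported in the pair and equal to one near the support of the flow. Then $\|\tilde\xi\varphi_Q-1_q\|_{L^1}\le2\eta|q|$. Test the equation with $\tilde\xi\varphi_Q$ and apply Lemma \ref{label}. This shows that $F_{QQ'}/|q|$ changes by the incoming value minus the outgoing value, up to an error $10\eta+C'\sigma$. Hence, for small $\eta$ and $\sigma$,
\begin{equation}\label{trade}
\text{a trade bringing a hot label into $Q$ raises $F_{QQ'}$ by an amount in }[\tfrac\nu2|q|,\,3|q|].
\end{equation}

\emph{Step 3: the feedback rule.} Put $d_Q=(cg-T(t_1),\varphi_Q)+\bar d$, with $\bar d$ chosen so that $\sum d_Q=0$. The function $cg-T(t_1)$ has zero average, and $\sum\varphi_Q=1$ outside a boundary layer of width $C\delta$. Together with \eqref{dealt} this gives
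\[
|\bar d|\le C\delta\ell|Q|,\qquad |d_Q|\le\big(c+C(\delta+K^{-d}+\eta)\big)|Q| .
\]
Take $F^0$ from Lemma \ref{route}. An integer $N\le C'/\ell$ with $|F^0_{QQ'}|\le N\nu|q|/2$ can be fixed in advance.

Orient the faces and perform $N$ rounds. In round $i$ make one trade across each oriented face $(Q,Q')$. The hot label goes into $Q$ if currently $F_{QQ'}<\frac iNF^0_{QQ'}$, and into $Q'$ otherwise. The faces split into $2d$ classes, each consisting of disjoint pairs of boxes, and a label reaches a given cell of its box in at most $dK$ steps. So a round takes at most $C'$ steps. By \eqref{trade} and induction,
\begin{equation}\label{track}
\big|F_{QQ'}-\tfrac iNF^0_{QQ'}\big|\le3|q|\qquad\text{after round }i.
\end{equation}

The next round can be carried out if each box holds at least $2d$ marked labels of each kind. If this failed in some box, the sum of its values would have changed since $t_1$ by at least
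\[
(k-2d)\nu-k\nu/5\ge k\nu/2\ge\nu^3K^d/40 .
\]
On the other hand, \eqref{balance}, \eqref{track} and Lemma \ref{label} bound this change by $(c+C(\delta+K^{-d}+\eta)+C'\sigma)K^d$. This is less than $\nu^3K^d/40$ for our choice of parameters. Hence all rounds can be completed. Adding idle steps if necessary, we have a fixed total $N_1\le C'/\ell$, and \eqref{speed} gives the bound on $\bv$.

\emph{Step 4: the final error.} Let $\langle\varphi\rangle=0$ and $\|\nabla\varphi\|_{L^1}\le1$. Let $\bar\varphi_Q$ be its average on $Q$, and put $\tilde\varphi=\sum_Q\bar\varphi_Q\varphi_Q$. The Poincar\'e inequality on neighboring boxes, and \eqref{layer} near the boundary, give
\[
\|\varphi-\tilde\varphi\|_{L^1}+\sum_{\rm faces}|Q|\,|\bar\varphi_Q-\bar\varphi_{Q'}|\le C\delta,\qquad \|\Delta\tilde\varphi\|_{L^1}\le C'.
\]
By \eqref{balance},
\[
(T(\sigma)-cg,\tilde\varphi)=\bar d\sum_Q\bar\varphi_Q+\sum_{\rm faces}(F_{QQ'}-F^0_{QQ'})(\bar\varphi_Q-\bar\varphi_{Q'})+\int_{t_1}^\sigma(T,\Delta\tilde\varphi)\,dt .
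\]
The first two terms are bounded by $C\delta$, in view of \eqref{layer} and \eqref{track}. Therefore $\|T(\sigma)-cg\|_*\le C\delta+C'\sigma\le c\varepsilon$.
\end{proof}

\section{Local Exact Controllability along Collapsing Vortices}\label{vortex}

Choose a maximal set of points $x_j\in\Ol$ at distance at least $2$ from $\partial\Ol$ and at least $3$ from one another. For small $\ell_0$ the balls $B_6(x_j)$ cover $\Ol$. Let $\omega=\bigcup_jB_{1/40}(x_j)$. The following linear result is proved in the Appendix.

\begin{lemma}\label{null}
There is $C_0=C_0(\Omega)$ with the following property. For $0<h\le1$ and $e\in L^\infty(\Ol)$ of zero average, there is a field $\mathbf F$ vanishing outside $\omega$ such that the Neumann solution of
\[
\partial_ty-\Delta y=\nabla\cdot\mathbf F,\qquad y(0)=e,
\]
satisfies $y(h)=0$ and $\|\mathbf F\|_{L^\infty}+\|y\|_{L^\infty}\le e^{C_0/h}\tn{e}$.
\end{lemma}

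\subsection{A Collapsing Vortex}

Write $r=|x|$ and $z=x_1+ix_2$. Fix a smooth $\chi(r)$ with $\chi=1$ for $r\le1$, $0\le\chi<1$ for $r>1$, and $\chi=0$ for $r\ge2$. For $R>0$ let
\[
\mathbf W(x)=R\chi(r)(-x_2,x_1,0,\dots,0).
\]
This field is divergence free and tangent to the spheres about the origin.

\begin{lemma}\label{mode}
Let $\lambda$ be the first Dirichlet eigenvalue of the unit ball $B\subset\mathbb{R}^{d+2}$. For large $R$ there are $\mu=\lambda+iR+o(1)$ and a smooth radial $0\ne\phi\in L^2(\mathbb{R}^{d+2})$ such that $\Phi=z\phi(r)$ solves $-\Delta\Phi+\mathbf W\cdot\nabla\Phi=\mu\Phi$ in $\mathbb{R}^d$.
\end{lemma}

\begin{proof}
The equation is equivalent to $(-\Delta+iR\chi)\phi=\mu\phi$ in $\mathbb{R}^{d+2}$. On radial $L^2$ functions let $G_R=(1-\Delta-iR(1-\chi))^{-1}$. Let $G_\infty$ be the Dirichlet inverse of $1-\Delta$ on $B$, extended by zero. Suppose that $f_R\rightharpoonup f$ along a sequence $R\to\infty$, and put $u_R=G_Rf_R$. Testing with $\bar u_R$ bounds $\|u_R\|_{H^1}$ and $R\int(1-\chi)|u_R|^2$. Hence $u_R$ is precompact in $L^2$. Every limit lies in $H_0^1(B)$ and equals $G_\infty f$. Since $G_\infty$ is compact, it follows that $G_R\to G_\infty$ in norm. Thus $G_R$ has an eigenvalue tending to the simple isolated eigenvalue $(1+\lambda)^{-1}$.
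\end{proof}

Let $\zeta=\sqrt{-\mu}$ with $\re\zeta>0$, so that $\zeta\sim\sqrt R\,e^{-i\pi/4}$. Put $a=\re\mu$ and $b=\re\zeta$. As $R$ grows, $a$ stays bounded while $b\to\infty$. We can therefore fix $R$, depending only on $\Omega$, so that
\begin{equation}\label{choice}
a>0,\qquad b\ge80C_0+15a+10,\qquad |\im\zeta|\ge2,\qquad \im\mu-|\im\zeta|\ge2 .
\end{equation}
For $r\ge2$ the function $\phi$ is a nonzero multiple of $r^{-d/2}K_{d/2}(\zeta r)$, where $K_{d/2}$ is the modified Bessel function. So for large $r$
\begin{equation}\label{bessel}
|\phi(r)|\asymp r^{-(d+1)/2}e^{-br},\qquad \partial_r^k\big(\phi'/\phi+\zeta\big)=O(r^{-1-k}),\quad k\ge0 .
\end{equation}

Let $s=s_0-t$ be the time remaining until a final time $s_0$. Define
\begin{equation}\label{appell}
Z=s^{-d/2}\exp\Big(\frac{r^2}{4s}-\frac\mu s\Big)\Phi\Big(\frac xs\Big),\qquad \bar T=\re Z .
\end{equation}
The factor $s^{-d/2}e^{r^2/4s}$ solves the heat equation, and its logarithmic gradient is $x/(2s)$. Hence $(\partial_t-\Delta)Z$ is obtained from \eqref{appell} by replacing $\Phi$ with $-s^{-2}(\mu\Phi+\Delta\Phi)$. Since $\mathbf W\cdot x=0$, Lemma \ref{mode} gives
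\begin{equation}\label{exact}
\partial_t\bar T-\Delta\bar T+s^{-1}\mathbf W(x/s)\cdot\nabla\bar T=0 .
\end{equation}
By \eqref{bessel}, $\bar T\to0$ uniformly on $B_2$ as $s\to0$. The $L^d$ norm of the velocity in \eqref{exact} does not depend on $s$.

\subsection{From Heat Sources to Velocities}

Given a small $\bar s>0$, we write $f=\cO(\rho)$ if, for each $k$, all space-time derivatives of $f$ of order at most $k$ are bounded by $C_k\bar s^{-C_k}\rho$. The constants $C_k$ are independent of $\bar s$ and $\rho$.

\begin{lemma}\label{solve}
There is $L\ge2$ with the following property. Let $\bar s\le1/(240L)$ and $\mathcal A=\{2L\bar s\le r\le1/10\}$. Let $I$ be a closed time interval on which $2\bar s/3\le s\le\bar s$. Suppose that $f=\cO(\rho)$ is smooth and supported in $\mathcal A\times I$, and that $\iint f=0$. Then there are smooth $\vartheta$ and $\bw$, supported in $\mathcal A\times I$, with $\nabla\cdot\bw=0$ and
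\[
\partial_t\vartheta-\Delta\vartheta+\bw\cdot\nabla\bar T=f,\qquad
\vartheta=\cO(\rho),\qquad \bw=\cO\big(e^{(3a/2+3b/20)/\bar s}\rho\big).
\]
\end{lemma}

\begin{proof}
We work in the region $Ls<r<1$, where $\bar T$ solves the heat equation. Put $\epsilon=s/r<1/L$.

\emph{Step 1: a nonvanishing determinant.} Write $Z=\hat ze^{\Theta(r,t)}$ with $\hat z=z/r$, and put $M=|e^\Theta|$. By \eqref{bessel}, for large $L$,
\begin{equation}\label{AB}
M\ge C^{-1}e^{-(a+br)/s},\quad
A:=s\partial_r\Theta=\frac r2-\zeta+O(\epsilon),\quad
B:=s^2\partial_t\Theta=\frac{r^2}4-\mu-\zeta r+O(\epsilon).
\end{equation}
Also $(s\partial_r)^kA$ and $(s\partial_r)^kB$ are $O(\epsilon)$ for $k\ge1$. By \eqref{choice} we may assume that $|\re A|$, $|\im A|$ and $|\im B|$ are at least one.

Consider the fields $E_0=s\partial_r$ and $E_k=r\partial_k-x_k\partial_r$ for $k=1,2$. The three numbers $e^{-\Theta}E_kZ$ are
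\[
A\hat z,\qquad 1-\hat z\re\hat z,\qquad i-\hat z\im\hat z .
\]
They span $\mathbb{C}$ over $\mathbb{R}$. Indeed, the last two do so if $|\hat z|<1$. If $|\hat z|=1$ they span $i\hat z\mathbb{R}$, and $\re A\ne0$. By compactness the spanning is uniform, so $|\nabla\bar T|\ge M/C$. Let $(c_0,c_1,c_2)$ be the real solution of least norm of $\sum c_kE_kZ=iM$. It is a smooth function of $(\hat z,A,e^{i\im\Theta})$, which ranges in a compact set. The field $Y=M^{-1}\sum c_kE_k$ satisfies $YZ=i$, and so $Y\bar T=0$. Set
\[
p_1=s^2\partial_t\bar T=\re(BZ),\qquad p_2=s^2|\nabla\bar T|^2=(\re AZ)^2+\epsilon^2(M^2-\bar T^2).
\]
Derivatives of $\hat z$, $\Theta$ and $c_k$ along $MY$ are bounded, and those of $A$, $B$ and $\epsilon$ are $O(\epsilon)$. Therefore
\[
Yp_1=-\im B+O(\epsilon),\quad Y^2p_1=O(\epsilon/M),\quad Yp_2=O(M),\quad Y^2p_2=2(\im A)^2+O(\epsilon).
\]
Fix $L$ so large that $\Xi=Yp_1\,Y^2p_2-Y^2p_1\,Yp_2$ satisfies $|\Xi|\ge1$.

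\emph{Step 2: an operator identity.} Call a function \emph{tame} if it and each of its derivatives are bounded by a constant times a power of $1/s$. A differential operator has \emph{degree} $k$ if it is $M^k$ times an operator with tame coefficients. Derivatives of $\log M$ are tame, so degrees add under composition. Among the operators of degree zero, let $\mathcal I$ be the left ideal generated by
\[
\partial_t+\Delta\qquad\text{and}\qquad X_{ij}=M^{-1}(\partial_i\bar T\,\partial_j-\partial_j\bar T\,\partial_i).
\]
For operators of degree $k$ write $P\equiv P'$ if $M^{-k}(P-P')\in\mathcal I$. Composition on the left preserves this relation.

Call a spatial vector field $X$ of some degree \emph{tangential} if $X\bar T=0$. Then $X=M|\nabla\bar T|^{-2}\sum_{i,j}\partial_i\bar T\,X^jX_{ij}\equiv0$. Let
\[
\mathcal N=|\nabla\bar T|^{-2}\nabla\bar T\cdot\nabla,\qquad \mathcal N_0=\partial_t-(\partial_t\bar T)\mathcal N .
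\]
These have degrees $-1$ and $0$. Since $\mathcal N\bar T=1$ and $\mathcal N_0\bar T=0$, their commutators with a tangential $X$ are tangential. Hence $X\mathcal N\equiv0$, $X\mathcal N^2\equiv0$ and $X\mathcal N_0\equiv0$.

We have $\partial_i\equiv(\partial_i\bar T)\mathcal N$, and thus $\Delta\equiv(\Delta\bar T)\mathcal N+|\nabla\bar T|^2\mathcal N^2$. Since $\Delta\bar T=\partial_t\bar T$,
\[
0\equiv s^2(\partial_t+\Delta)\equiv s^2\mathcal N_0+2p_1\mathcal N+p_2\mathcal N^2 .
\]
Composing once and twice with the tangential field $Y$ gives
\[
2(Yp_1)\mathcal N+(Yp_2)\mathcal N^2\equiv0,\qquad 2(Y^2p_1)\mathcal N+(Y^2p_2)\mathcal N^2\equiv0 .
\]
Eliminating $\mathcal N^2$ gives $\Xi\mathcal N\equiv0$. As $1/\Xi$ is tame, $\mathcal N\equiv0$. So every $\partial_i$ lies in $\mathcal I$, and then so does $\partial_t$.

Now take formal adjoints. Observe that
\[
X_{ij}^*\psi=\big(\partial_i(\psi/M)\mathbf e_j-\partial_j(\psi/M)\mathbf e_i\big)\cdot\nabla\bar T,
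\]
and that the field in parentheses is divergence free. Thus for smooth $G_0$ and $\mathbf G$,
\begin{equation}\label{identity}
\partial_tG_0+\nabla\cdot\mathbf G=\partial_t\vartheta-\Delta\vartheta+\bw\cdot\nabla\bar T,\qquad\nabla\cdot\bw=0,
\end{equation}
where $\vartheta$ and $M\bw$ are obtained from $(G_0,\mathbf G)$ by fixed differential operators with tame coefficients.

\emph{Step 3: writing $f$ as a divergence.} Fix a bump function $\psi_0$ of unit integral supported in $\{1/40<r<1/20\}$. Put $G_0=\psi_0\int_{-\infty}^t\int f\,dx\,dt'$. Then $f_1=f-\partial_tG_0$ has zero spatial integral. Let $\bar f_1$ be its spherical mean, and let $\nabla_S$ and $\Delta_S$ act on the unit sphere. Set
\[
\mathbf G=\frac{x}{r^d}\int_0^r\bar f_1(r')\,r'^{\,d-1}dr'+r\nabla_S\Delta_S^{-1}(f_1-\bar f_1).
\]
Then $f=\partial_tG_0+\nabla\cdot\mathbf G$, and $(G_0,\mathbf G)=\cO(\rho)$ is supported in $\mathcal A\times I$. The lemma follows from \eqref{identity} and the lower bound on $M$ in \eqref{AB}.
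\end{proof}

\subsection{Steering along the Array}

Fix a radial cutoff $\chi_0$ that equals one on $B_1$ and is supported in $B_{5/4}$. Define
\[
\tilde T=\sum_j(\chi_0\bar T)(x-x_j,t),\qquad
\tilde\bv=\sum_j\frac1s\mathbf W\Big(\frac{x-x_j}s\Big),\qquad
\cL=\partial_t-\Delta+\tilde\bv\cdot\nabla .
\]
The summands have disjoint supports and are odd about their centers. By \eqref{exact}, for small $s$ the residual $f_0=\cL\tilde T$ is supported in the shells $1\le|x-x_j|\le5/4$, and it has zero integral on each. So \eqref{bessel} and the Poincar\'e inequality on balls give
\begin{equation}\label{residual}
\tn{f_0(t)}\le Cs^{-C}e^{-(b-1)/s}.
\end{equation}

\begin{prop}\label{local}
There is $s_0=s_0(\Omega)\in(0,1)$ with the following property. If $\langle T(0)\rangle=0$ and $\tn{T(0)-\tilde T(0)}\le e^{-b/(2s_0)}$, then $T(s_0)=0$ for a velocity $\bv=\tilde\bv-\bw$. Here $\bw$ is smooth, divergence free and supported in $\bigcup_jB_1(x_j)$, and $|\bw|\le1$.
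\end{prop}

\begin{proof}
Let $s_n=(2/3)^ns_0$, $t_n=s_0-s_n$ and $e_n=T(t_n)-\tilde T(t_n)$. We construct $\bw$ on $[t_n,t_{n+1}]$ from $e_n$ and prove by induction that
\begin{equation}\label{induct}
\tn{e_n}\le e^{-b/(2s_n)}.
\end{equation}
Since $\tilde T(t_n)\to0$, this implies $T(s_0)=0$. Put
\[
\bar s=s_n,\qquad I=[t_n,t_n+\bar s/4],\qquad \rho=e^{4C_0/\bar s}\tn{e_n},\qquad \rho'=e^{(3a/2+3b/20)/\bar s}\rho .
\]

\emph{Step 1: removing $e_n$ by sources in annuli.} We use three functions that equal $e_n$ at $t_n$ and vanish from the end of $I$ onwards. The first is the solution $y$ of Lemma \ref{null} on $I$, so $|y|\le\rho$. The second is $y_1=\chi_I(t)S(t-t_n)e_n$. Here $\chi_I=\cO(1)$ is a cutoff equal to one on the first third of $I$ and zero after the second third.

The third is defined near each center, which we translate to the origin. We use null controllability of the heat equation with a bounded drift \cite{DFGZ}. In a ball with Dirichlet conditions, the $L^2$ cost of control from an open subset is bounded in terms of the two sets, the time and the supremum of the drift. Apply this in $B_{6L\bar s}$, with control in $\{r>5L\bar s\}$ and time $\bar s^2$. After parabolic rescaling by $\bar s$, the geometry is fixed and the drift is bounded by $C$. We obtain $y_2$ with $\cL y_2=0$ in $B_{4L\bar s}$ and $\|y_2(t)\|_{L^2}\le C\|e_n\|_{L^\infty}$.

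Let $\chi_1$ equal one on $B_{1/20}$ and be supported in $B_{1/10}$. Let $\chi_2=\cO(1)$ equal one on $B_{2L\bar s}$ and be supported in $B_{3L\bar s}$. Define
\[
\theta=y+\chi_1(y_1-y)+\chi_2(y_2-y_1)
\]
near each center, and $\theta=y$ elsewhere. Then $\cL\theta$ vanishes outside the annuli $x_j+\mathcal A$. On each annulus it equals
\[
f=(\chi_1-\chi_2)\chi_I'S(t-t_n)e_n-[\Delta,\chi_1](y_1-y)-[\Delta,\chi_2](y_2-y_1).
\]

Consider $y_1-y$ on $\{1/40<r<1\}$ and $y_1-y_2$ on $\{L\bar s<r<4L\bar s\}$. Both vanish at the ends of $I$. Extended by zero in time, they solve the heat equation with the smooth source $\chi_I'S(t-t_n)e_n$. By interior estimates they are $\cO(\rho)$ on $\{1/20\le r\le1/10\}$ and on $\{2L\bar s\le r\le3L\bar s\}$, respectively. Hence $f=\cO(\rho)$ is smooth and supported in $\mathcal A\times I$, and $\theta=y_1+\cO(\rho)$ there. Integrating
\[
\cL(\theta-y)=f-\nabla\cdot(\mathbf F+\tilde\bv y)
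\]
over $B_1\times I$ shows that $\iint f=0$.

\emph{Step 2: the correction and the new error.} Apply Lemma \ref{solve} at every center, and denote the sums of the results by $\vartheta$ and $\bw$. By \eqref{choice} and \eqref{induct}, $\rho'\le e^{-b/(4\bar s)}$. Since $\bw=\cO(\rho')$, we have $|\bw|\le1$ when $s_0$ is small.

The function $\hat\theta=\theta-\vartheta$ satisfies
\[
\cL\hat\theta=\bw\cdot\nabla\tilde T,\qquad \hat\theta(t_n)=e_n,\qquad \hat\theta(t_{n+1})=0 .
\]
With $\bv=\tilde\bv-\bw$, the difference $E=T-\tilde T-\hat\theta$ therefore solves the Neumann problem
\[
\partial_tE-\Delta E+\bv\cdot\nabla E=\bw\cdot\nabla\hat\theta-f_0,\qquad E(t_n)=0,
\]
and $E(t_{n+1})=e_{n+1}$. On the support of $\bw$, Step 1 and \eqref{semi} give $|\hat\theta|+(t-t_n)^{1/2}|\nabla\hat\theta|\le C\bar s^{-C}\rho$. The maximum principle and \eqref{residual} yield
\begin{equation}\label{error}
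\|E(t)\|_{L^\infty}\le C\bar s^{-C}\big(\rho\rho'+e^{-(b-1)/\bar s}\big).
\end{equation}
Next write the equation as $\partial_tE-\Delta E=\nabla\cdot(\bw\hat\theta-\bv E)-f_0$. Since $|\bv|\le C/\bar s$, Duhamel's formula and \eqref{dual} show that $\|E(t)\|_*$ also obeys \eqref{error}. Finally, \eqref{choice} and \eqref{induct} give
\[
\rho\rho'\le e^{(8C_0+3a/2-17b/20)/\bar s}\le e^{-(3b/4+1)/\bar s},\qquad b-1\ge3b/4+1 .
\]
If $s_0$ is small, then $\tn{e_{n+1}}\le e^{-3b/(4s_n)}=e^{-b/(2s_{n+1})}$. This closes the induction.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{end}

By linearity assume $\langle T_0\rangle=0$ and $\|T_0\|_{L^\infty}=1$. Rescale with $\ell=\min\{\ell_0,(\kappa t_f/3)^{1/2}\}$. The number $M_0=\|\tilde T(0)\|_{L^\infty}>0$ depends only on $\Omega$. Apply Proposition \ref{print} with $g=\tilde T(0)/M_0$, and then set $\bv=0$ for a time $h\le1$. Since $\tn{\Delta\tilde T(0)}\le C$, estimate \eqref{dual} gives
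\[
\tn{c^{-1}M_0T(\sigma+h)-\tilde T(0)}\le Ch^{-1/2}\varepsilon+Ch .
\]
Choose $h$ and then $\varepsilon$, depending only on $\Omega$, so that the right side is at most $e^{-b/(2s_0)}$. Proposition \ref{local}, applied to $c^{-1}M_0T$, gives $T=0$ at the time $\sigma+h+s_0\le3$. Put $\bv=0$ afterwards.

In the original variables this time is at most $3\ell^2/\kappa\le t_f$. In the first stage $|\bv|\le C_1\kappa/\ell^2$. In the second there are at most $C\ell^{-d}$ vortices, so $\|\bv\|_{L^d(\Omega)}\le C\kappa/\ell\le C\kappa/\ell^2$. The stated bound follows because $\kappa/\ell^2\le C(\kappa+1/t_f)$ and $d\ge2$. The velocity is unbounded only near the centers at the time of collapse. \qed

\section{Conclusions}

A flow of bounded kinetic energy can bring any bounded temperature exactly to equilibrium in a smooth insulated container. For a given nonconstant temperature and large $U/\kappa$, the least time is of order $1/U$, however weak the diffusion is. At each stage the velocity is determined by the temperature observed so far. The construction needs exact observations, and we make no claim about robustness or about the particular feedback law of \cite{HLW}.

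Two questions are not settled here. One is whether $C_*$ can be chosen independently of $T_0$. The other concerns the enstrophy class in three dimensions. The enstrophy of a collapsing vortex is proportional to $s^{d-4}$, so for $d=3$ our flows miss $L^2(0,t_f;V)$ by a logarithm.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{route}]
Let $n=K/(\delta\ell)$. Call a permutation \emph{cheap} if it is a product of $O(n)$ steps. Call a set of cells \emph{free} if all its permutations are cheap. Every permutation of a path with $k$ vertices takes at most $k$ steps, and every permutation of a rectangular grid takes at most twice the sum of its side lengths \cite{ACG}. So rectangular blocks are free. By conjugation, the image of a free set under a cheap permutation is free.

Suppose that $P$ and $P'$ are free and $|P\cap P'|\ge n^d/C$. Then $P\cup P'$ is free. Indeed, every permutation is a product of two involutions. It is therefore a product of boundedly many involutions, each moving at most $|P\cap P'|$ cells. A permutation of $P'$ carries the cells moved by such an involution into $P$, and we conclude by conjugation.

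Cover $\overline\Omega$ by finitely many open rectangles. Choose them so that, after translating, reflecting and relabeling the axes, each meets $\Omega$ in a set
\[
\{x'\in U',\ 0<x_d<\Upsilon(x')\},\qquad h_0\le\Upsilon\le3h_0/2,
\]
where $U'$ is a cube. For small $\ell_0$ every box lies in one of these sets. The cells of the boxes in one such set form columns over a common rectangular base. The block whose height is that of the shortest column is free. So is its image under the cyclic shifts that move it to the top of each column. These two sets cover the columns and overlap in a fixed fraction of them, so their union is free. Since $\Omega$ is connected, boundedly many further unions show that the set of all cells is free.

For the second assertion take $K=1$ and normalize $\max|d_Q|=1$. Then $(d_Q)$ is a convex combination of functions $1_P-1_{P'}$ with $|P|=|P'|$, since these include the extreme points of $\{|d_Q|\le1,\ \sum d_Q=0\}$. For such a function, route $P'$ onto $P$ and count the net crossings of each face by the labels of $P'$.
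\end{proof}

\begin{proof}[Proof of Lemma \ref{null}]
Let $\omega_j=B_{1/40}(x_j)$ and $\Omega_j=\Ol\cap B_{50}(x_j)$. Suppose that $u(x,x_0)$ is harmonic in $\Ol\times\mathbb{R}$, is odd in $x_0$, and satisfies the Neumann condition. Then, for some $\tau=\tau(\Omega)\in(0,1)$,
\begin{equation}
\|\nabla_x\partial_0u(\cdot,0)\|_{L^1(\Ol\cap B_6(x_j))}\le C\|\partial_0u(\cdot,0)\|_{L^1(\omega_j)}^{\tau}\|u\|_{L^1(\Omega_j\times(-50,50))}^{1-\tau}. \tag{A.1}\label{small}
\end{equation}
To see this, reflect $u$ evenly across the boundary in normal coordinates (cf.~\cite{BuM}). For small $\ell_0$, the extension solves a divergence form equation in $B_{15}(x_j)\times\mathbb{R}$ with uniform ellipticity and Lipschitz constants. For such equations the Cauchy problem is H\"older stable in the interior \cite[Theorem 1.7]{ARRV}. That is, the $L^2$ norm on a smaller cylinder is bounded by a weighted geometric mean of the size of the Cauchy data and an a priori bound. The constants depend only on the ellipticity and Lipschitz constants and on the geometry. Apply this with data on $\omega_j\times\{0\}$. Local elliptic estimates and $\|\cdot\|_{L^2}^2\le\|\cdot\|_{L^1}\|\cdot\|_{L^\infty}$ convert the norms into those of \eqref{small}.

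Let $p_0\in W^{1,1}(\Ol)$ and $p=S(h)p_0$. Duality in \eqref{semi} gives $\|\Delta S(t)p_0\|_{L^1}\le Ct^{-1/2}\|\nabla p_0\|_{L^1}$. Hence $\|\Delta^kp\|_{L^1}\le(Ck/h)^k\|\nabla p_0\|_{L^1}$ for $k\ge1$. The function
\[
u=\sum_{k\ge0}\frac{x_0^{2k+1}}{(2k+1)!}(-\Delta)^kp
\]
is of the kind considered above, and $\|u(\cdot,x_0)-x_0p\|_{L^1}\le e^{C/h}\|\nabla p_0\|_{L^1}$ for $|x_0|\le50$.

Apply \eqref{small} to $u-\bar p_jx_0$, where $\bar p_j$ is the average of $p$ on $\omega_j$. For small $\ell_0$ the sets $\Omega_j$ are star-shaped with respect to $B_1(x_j)$, so their Poincar\'e constants are uniform. They also have bounded overlap. Summing in $j$ with H\"older's inequality and using \eqref{semi}, we obtain
\begin{equation}
\|\nabla S(h)p_0\|_{L^1}\le e^{C/h}\|\nabla S(h)p_0\|_{L^1(\omega)}^\tau\|\nabla p_0\|_{L^1}^{1-\tau}. \tag{A.2}\label{inter}
\end{equation}

Put $\mathcal J=\int_0^h\|\nabla S(t)p_0\|_{L^1(\omega)}\,dt$. Let $t_k=(1-\tau/2)^kh$, $h_k=t_k-t_{k+1}$ and $g_k=\|\nabla S(t_k)p_0\|_{L^1}$. Choose $t$ in the upper half of $(t_{k+1},t_k)$ at which the integrand of $\mathcal J$ is at most $2\mathcal J/h_k$. Using \eqref{inter} from $t_{k+1}$ to $t$, and \eqref{semi} from $t$ to $t_k$, we get
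\[
g_k\le e^{C/h_k}\mathcal J^\tau g_{k+1}^{1-\tau}.
\]
Since $1-\tau<1-\tau/2$, for a large constant $C_2$ the bounded sequence $\hat g_k=e^{-C_2/h_k}g_k$ satisfies $\hat g_k\le\mathcal J^\tau\hat g_{k+1}^{1-\tau}$. Thus $\sup_k\hat g_k\le\mathcal J$, and
\[
|(S(h)e,p_0)|\le\|e\|_*\,g_0\le e^{C/h}\|e\|_*\,\mathcal J .
\]
By the Hahn--Banach theorem there is $\mathbf F$ on $\omega\times(0,h)$, with $\|\mathbf F\|_{L^\infty}\le e^{C/h}\|e\|_*$, such that
\[
(S(h)e,p_0)=\int_0^h(\mathbf F(t),\nabla S(h-t)p_0)\,dt\qquad\text{for all }p_0 .
\]
This says that $y(h)=0$. The bound on $y$ follows from Duhamel's formula and \eqref{dual}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{plane}]
Restarting at a suitable small time, we may assume $T_0\in H^1$. First let $\bv$ be smooth. While $DT\ne0$, put $u=DT/\|DT\|_{L^2}$, $\Lambda=\|\nabla u\|_{L^2}^2$ and $\mathcal E=\|\Delta u+\Lambda u\|_{L^2}$. Then $\|\Delta u\|_{L^2}^2=\mathcal E^2+\Lambda^2$ and
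\[
\tfrac12\Lambda'=-\kappa\mathcal E^2+(\bv\cdot\nabla u,\Delta u+\Lambda u).
\]
The last term equals $-\int\partial_jv_i\,\partial_iu\,\partial_ju$. If $\mathcal E\ge\Lambda$, Ladyzhenskaya's inequality bounds it by $C\|\nabla\bv\|_{L^2}\Lambda^{1/2}\mathcal E$. If $\mathcal E<\Lambda$, use $\|\bv\|_{L^p}\le C\sqrt p\,\|\nabla\bv\|_{L^2}$ and interpolation to bound it by $C\sqrt p\,\|\nabla\bv\|_{L^2}\Lambda^{1/2+1/p}\mathcal E$ for $p\ge4$. With $p=4+|\log\Lambda|$, both cases give
\[
\Lambda'\le C\kappa^{-1}\|\nabla\bv\|_{L^2}^2\,\Lambda\,(4+|\log\Lambda|).
\]
So $\Lambda\le\Lambda_1$, where $\Lambda_1$ depends only on $\Omega$, $\kappa$, $\Lambda(0)$ and $\|\bv\|_{L^2(0,t_f;V)}$. Therefore $\|DT(t_f)\|_{L^2}\ge e^{-\kappa\Lambda_1t_f}\|DT_0\|_{L^2}$. This extends to all $\bv\in L^2(0,t_f;V)$ by density, because the energy estimate and the maximum principle make $T(t_f)\in L^2$ depend continuously on $\bv\in L^2(0,t_f;H)$.
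\end{proof}

\end{document}
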